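\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Edge Threshold for Context-Aware Bayesian Network Policies\\
in Jointly Observable Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
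In a context-aware Bayesian network policy, a DAG learner reads the joint observation and decides which agents hear which actions. Training can then anneal the DAG toward the empty graph. We determine, in the worst case, what a given number of edges buys and where annealing becomes intractable. We consider cooperative Markov games in which each agent observes privately, the joint observation determines the state, and the number of agents $N$ is large compared with the number of actions $m$. Both answers change at $(1-1/m)N$ edges per step. Slightly above this number, one parent per agent nearly attains the centralized optimum in every such game, because the choice of parent can dictate an action. Exact natural policy gradient on a tabular DAG learner reaches this value with untrained actors. Slightly below it, obtaining any constant value is NP-hard, already in one-step games where the empty DAG is nearly optimal. For one-step games we find the exact worst-case fraction of the centralized value, and for one-step games with two actions we locate the computational threshold at $N/2-(1+o(1))\sqrt{(N/2)\ln N}$. Finally, consider two actions, a full-support initial distribution, and optional edges from an idle agent. Then joint log-barrier gradient ascent learns to use the edges as signals: from almost every initialization it converges to an approximate Nash policy of the fully observed game.
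\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) usually trains product policies, in which every agent acts on its own observation. Such policies are cheap to execute, but they can coordinate badly. Chen and Zhang \cite{chen2023} proposed Bayesian network (BN) policies, where each agent also sees the actions of its parents in a directed acyclic graph (DAG). Their theory concerns a fixed DAG under full observability. Their algorithm works in a different regime. Observations are private, the DAG is \emph{context-aware}, meaning that it is generated from the joint observation, and its density can be annealed to zero so that the final policy is decentralized. Later convergence results for BN policies \cite{ding2025,chen2026sub,chen2026npg} also treat a given DAG, and so do not cover this regime.

This leaves a basic question about the algorithm. As the number of edges is lowered, how much value can a context-aware policy keep, and how much of it can be found efficiently? We answer this question in the worst case. The joint observation is assumed to determine the state, each of the $N$ agents has $m$ actions, and $N$ is large compared with $m$ (Assumption \ref{ass:size}). We assume no decomposition of the rewards or transitions. The critical number of edges per step is
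\[
B^\star=(1-1/m)N .
\]

Our first result concerns value. With $B^\star+O(\sqrt N)$ edges and at most one parent per agent, a context-aware policy comes within any fixed tolerance of the centralized optimum. Exact natural policy gradient on a tabular DAG learner finds such a policy, with actors that are drawn at random and never trained. In one-step games, the worst-case fraction of the centralized value attainable with $B$ edges is exactly $\Pr[\mathrm{Bin}(N,1-1/m)\le B]$. For fixed DAGs, including complete ones, this fraction is only $m^{-N}$.

Our second result concerns annealing. One might hope that training can pass below $B^\star$ whenever a good decentralized policy exists. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method can guarantee this. For fixed $m$, at $O(\sqrt{N\log N})$ edges below $B^\star$, it is NP-hard to obtain any constant value in one-step games whose best product policy is nearly perfect. For one-step games with $m=2$ we give matching algorithms. They identify the second-order term of the threshold, with its constant. They also give the best efficient guarantee, up to a constant factor, at all budgets $B\le\beta N$ with $\beta<1/2$ fixed.

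Our third result shows that the mechanism behind the first need not be built in by hand. It assumes two actions, a full-support initial distribution, and optional edges from an idle agent. Joint log-barrier gradient ascent on the DAG learner and the actors then converges, from almost every initialization, to a policy at which no agent could gain much by seeing the entire state.

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:prelim} and \ref{sec:policy} define the games and the policies. Sections \ref{sec:value}, \ref{sec:anneal} and \ref{sec:joint} state the three results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{Optimality of BN policies.}
Under full observability, global guarantees are known for complete DAGs \cite{chen2023,chen2026npg}, and for sparse DAGs that match a decomposition of the game \cite{ding2025,chen2026sub}. Graph generators that read the joint observation were introduced empirically in \cite{ruan2022,chen2023}. Under partial observability, Gupta et al.\ \cite{gupta2026} show that a related graph architecture is strictly more expressive than product policies. Dobbe et al.\ \cite{dobbe2017} use rate--distortion theory to study decentralized imitation of a centralized policy. We know of no earlier result that quantifies the value of a context-aware DAG as a function of its number of edges.

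\paragraph{Hardness of decentralization.}
One-step team problems are NP-hard \cite{tsitsiklis1985}, finite-horizon jointly observable problems are NEXP-complete \cite{bernstein2002}, and hardness can persist when agents choose what to share \cite{liu2026}. We ask how many edges it takes to remove the hardness. Our lower bound is a short reduction from the theorem of Chan \cite{chan2016}. The idea of promising one predicate and scoring another is due to Austrin and H{\aa}stad \cite{austrin2013}. Theorem \ref{thm:alg}(a) extends the zero-edge guarantee of Charikar, Makarychev and Makarychev \cite{cmm2009}, and both of our algorithms use their idea of rounding with a small Gaussian bias.

\paragraph{Implicit signaling.}
That a scheduling decision can carry information is familiar from covert channels \cite{lampson1973} and timing channels \cite{anantharam1996}. In two-player signaling games, uninformative equilibria can be destabilized by mutation \cite{hofbauer2008} or by reinforcement learning \cite{calvano2026}. Section \ref{sec:joint} proves an instability of this kind in $N$-agent Markov games, with the DAG learner as the sender.

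\section{Preliminaries}
\label{sec:prelim}

\paragraph{Jointly observable cooperative Markov game.}
There are $N\ge2$ agents $i\in\cN$. Each has a finite observation set $\cO^i$ and action set $\Z_m$, where $m\ge2$. A state is a joint observation $s=(o^1,\dots,o^N)\in\cS\subseteq\prod_i\cO^i$, of which agent $i$ sees only $o^i$. The game has a transition kernel $P$, a team reward $r:\cS\times\Z_m^N\to[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. It is a \emph{one-step game} if $\gamma=0$.

A joint policy $\pi:\cS\to\Delta(\Z_m^N)$ has value functions $V_\pi$ and $Q_\pi$, and visitation measure $d^\pi_\mu(s)=\sum_t\gamma^t\Pr^\pi(s_t=s)$. The \emph{centralized optimum} is $V^*=\max_\pi V_\pi(\mu)$. We use the performance difference identity \cite{agarwal2021}
\begin{equation}\label{eq:pdl}
V_{\pi'}(\mu)-V_\pi(\mu)=\sum_s d^{\pi'}_\mu(s)\,\E_{a\sim\pi'(\cdot|s)}\big[Q_\pi(s,a)-V_\pi(s)\big].
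\end{equation}

\begin{definition}[Fully informed Nash policy]
A joint policy $\pi(a|s)=\prod_i\pi^i(a^i|s)$ is a fully informed $\epsilon$-Nash policy if $V_{\bar\pi^i,\pi^{-i}}(\mu)\le V_\pi(\mu)+\epsilon$ for every $i$ and every $\bar\pi^i:\cS\to\Delta(\Z_m)$.
\end{definition}

The deviating agent may use the whole state. In computational statements, $N$ and $m$ are fixed, and games and policies are explicit tables. An algorithm is \emph{efficient} if it runs in randomized polynomial time.

\section{Context-Aware Bayesian Network Joint Policy}
\label{sec:policy}

\begin{definition}[Context-aware BN policy]
A context-aware BN policy consists of a DAG learner $\nu(\cdot|s)$ and actors $\pi^1,\dots,\pi^N$. At state $s$, a DAG $\cG=(\cN,\cE)$ is drawn from $\nu(\cdot|s)$. In topological order, each agent $i$ then draws $a^i\sim\pi^i(\cdot\,|\,o^i,\cP^i,a^{\cP^i})$, where $\cP^i$ is its parent set. The policy has \emph{budget} $B$ if always $|\cE|\le B$. It is \emph{one-parent} if always $|\cP^i|\le1$ for all $i$.
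\end{definition}

This is a tabular form of the architecture in \cite{chen2023}. There, the input slots of non-parents are filled with zero vectors, which is how an actor can tell who its parents are. We write $V_B$ for the supremum of the value over policies with budget $B$. Thus $V_0$ is the value of the best decentralized product policy, and density annealing lowers $B$ from $N(N-1)/2$ to $0$.

A \emph{default} is a tuple $f$ of maps $f_i:\cO^i\to\Z_m$, and we write $f(s)=(f_i(o^i))_{i\in\cN}$. With $\dist$ denoting Hamming distance, let
\[
R_B(s,x)=\max_{a:\,\dist(a,x)\le B}r(s,a),\qquad
q_B=\Pr\big[\mathrm{Bin}(N,1-1/m)\le B\big].
\]
A Hamming ball of radius $B$ has $q_Bm^N$ points. By Hoeffding's inequality,
\begin{equation}\label{eq:tails}
q_B\le e^{-2(B^\star-B)^2/N}\ \text{ if }B\le B^\star,\qquad
1-q_B\le e^{-2(B-B^\star)^2/N}\ \text{ if }B\ge B^\star .
\end{equation}

\section{The Value of an Edge Budget}
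\label{sec:value}

Our constructions need a few agents without parents. The lower bounds do not use the following assumption.

\begin{assumption}\label{ass:size}
Either $m=2$ and $B\le N-1$, or $N\ge4m\ln(4N)$ and $B\le N-2m\ln m$.
\end{assumption}

Given a default $f$ and labels $c(j,i)\in\Z_m\setminus\{0\}$ for $j\ne i$, the \emph{decoding actors} play
\begin{equation}\label{eq:decode}
a^i=\begin{cases}f_i(o^i)&\text{if }\cP^i=\emptyset,\\ f_i(o^i)+c(j,i)&\text{if }\cP^i=\{j\}.\end{cases}
\end{equation}

\begin{lemma}[Steering, proof in Appendix \ref{app:value}]\label{lem:steer}
Under Assumption \ref{ass:size} there are labels $c$, depending only on $N$ and $m$, with the following property. For every default $f$, state $s$ and joint action $a$ with $\dist(a,f(s))\le B$, some one-parent DAG with $\dist(a,f(s))$ edges makes the decoding actors play $a$ at $s$.
\end{lemma}

We fix these labels from now on.

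\begin{lemma}[Envelope form of the value, proof in Appendix \ref{app:value}]\label{lem:envelope}
In a one-step game, every context-aware BN policy satisfies, for every $B$,
\begin{equation}\label{eq:envelope}
\E\big[r(s,a)\mathbf 1\{|\cE|\le B\}\big]\le\max_f\ \E_{s\sim\mu}R_B(s,f(s)).
\end{equation}
This holds even if each agent that has a parent is told the whole state. Under Assumption \ref{ass:size}, each default $f$ yields an efficiently computable one-parent policy with budget $B$ and value $\E_{s\sim\mu}R_B(s,f(s))$. In that case $V_B$ equals the right side of \eqref{eq:envelope}.
\end{lemma}

In a one-step game, annealing therefore optimizes a product policy against a reward that is maximized over a shrinking Hamming ball.

\begin{theorem}[Value threshold, proof in Appendix \ref{app:value}]\label{thm:value}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:size}, draw the entries of $f$ independently and uniformly. In every game, the decoding actors with their best one-parent DAG learner of budget $B$ have expected value at least
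\[
V^*-\frac{1-q_B}{(1-\gamma)^2}.
\]
In a one-step game their expected value is at least $q_BV^*$.
\item[(b)] For all $N,m\ge2$ and $\delta>0$ there is a one-step game with $V^*=1$ and $V_B\le q_B+\delta$ for every $B$. In the same game, every BN policy whose DAG is independent of the state has value at most $m^{-N}+\delta$, however many edges it has.
\end{enumerate}
Hence, under Assumption \ref{ass:size}, the infimum of $V_B/V^*$ over one-step games with $V^*>0$ is exactly $q_B$.
\end{theorem}

A random default already agrees with the optimal joint action at about $N/m$ agents, and one edge corrects each of the others. By \eqref{eq:tails}, the loss in (a) is at most $\epsilon/(1-\gamma)^2$ once $B\ge B^\star+\sqrt{(N/2)\ln(1/\epsilon)}$. The actors in (a) never read a parent's action, while the bound on $V_B$ in (b) would survive edges that carry the whole state. In the worst case, then, the content of the messages does not matter.

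As a density, the threshold is $2(1-1/m)/(N-1)$. For $N=10$ and $m=2$, the sizes in the Aloha experiment of \cite{chen2023}, a density of $20\%$ already gives $q_B=1-2^{-10}$. The densities reported for that experiment are between $50\%$ and $62\%$.

\subsection{Convergence of Natural Policy Gradient on the DAG Learner}

Freeze the random actors of Theorem \ref{thm:value}(a). Let $\nu_0(\cdot|s)$ be uniform on the one-parent DAGs with at most $B$ edges, and update
\begin{equation}\label{eq:npg}
\nu_{t+1}(\cG|s)\propto\nu_t(\cG|s)\exp\big(\eta\,Q_t(s,\cG)/(1-\gamma)\big).
\end{equation}
Here $Q_t(s,\cG)$ is the exact value of choosing $\cG$ at $s$ and following $\nu_t$ afterwards.

\begin{corollary}[Convergence to near the centralized optimum, proof in Appendix \ref{app:value}]\label{cor:npg}
Under Assumption \ref{ass:size}, for every game, every $\eta>0$ and every $T\ge1$,
\[
V^*-\E_f\,V_{\nu_T}(\mu)\le\frac{1-q_B}{(1-\gamma)^2}+\frac{N\ln N}{\eta T}+\frac1{(1-\gamma)^2T}.
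\]
\end{corollary}

No visitation assumption is needed. The table $\nu$ is exponential in $N$, as is a tabular policy on a complete DAG. The corollary shows that a sparse context-aware DAG can act as a centralized controller. It does not make centralized control cheaper.

\section{Density Annealing Below the Threshold}
\label{sec:anneal}

The game in Theorem \ref{thm:value}(b) has no good decentralized policy, so annealing could not be expected to succeed there. We now compare with $V_0$ instead of $V^*$. Let $K=m^{1+\lceil\log_2N\rceil}$. For fixed $m$ this is polynomial in $N$, and $K<4N$ when $m=2$.

\begin{theorem}[Hardness, proof in Appendix \ref{app:anneal}]\label{thm:hard}
Fix $N\ge3$, $m\ge2$ and $\delta>0$. There is a polynomial-time map from 3-CNF formulas to one-step games such that satisfiable formulas give $V_0\ge1-\delta$, and unsatisfiable formulas give $V_B\le Kq_B+\delta$ for every $B$.
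\end{theorem}

So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method improves on the guarantee of a random default by more than a factor $K$, at any budget. For two actions, a gain of this order can be achieved.

\begin{theorem}[Matching algorithms, proof in Appendix \ref{app:anneal}]\label{thm:alg}
For one-step games with $m=2$, there are efficient algorithms that output a one-parent policy with budget $B$ and the following expected values.
\begin{enumerate}
\item[(a)] If $B<N/2$, at least $0.4\,(1-2B/N)^2\,Nq_B\,V_0$.
\item[(b)] If $B\ge N/2-(1-\zeta)\sqrt{(N/2)\ln N}$, at least $V_0/4-\delta$. Here $\zeta,\delta\in(0,1)$ are arbitrary and $N\ge N_0(\zeta,\delta)$.
\end{enumerate}
\end{theorem}

Part (b) rests on a dichotomy for the set of good joint actions at a state. If the set contains almost $N$ weakly correlated points, a uniformly random default lands close enough to one of them. Otherwise a semidefinite relaxation must put noticeable mass on one cluster, and a small Gaussian bias toward that cluster is enough.

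\begin{corollary}[Computational threshold, proof in Appendix \ref{app:anneal}]\label{cor:threshold}
Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider one-step games with $N\ge3$. Let $\delta\in(0,1/3)$.
\begin{enumerate}
\item[(a)] If $B\ge B^\star+\sqrt{(N/2)\ln(1/\delta)}$ and Assumption \ref{ass:size} holds, an efficient algorithm attains expected value $(1-\delta)V^*$ with budget $B$.
\item[(b)] If $B\le B^\star-\sqrt{(N/2)\ln(K/\delta)}$, no efficient algorithm attains expected value $3\delta$ with budget $B$ on all games with $V_0\ge1-\delta$.
\item[(c)] Fix $m$ and $\omega\in[0,1]$, and require only $\E|\cE|\le\omega B^\star$. As $N\to\infty$, the best fraction of $V_0$ that an efficient algorithm can guarantee is $\omega\pm o(1)$.
\end{enumerate}
\end{corollary}

Take $m=2$. Corollary \ref{cor:threshold}(b) and Theorem \ref{thm:alg}(b) together show that a constant value can be obtained efficiently, in all one-step games with $V_0$ near $1$, down to
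\[
B=\frac N2-(1+o(1))\sqrt{\frac{N\ln N}2}
\]
edges and no further. For $B\le\beta N$ with $\beta<1/2$, Theorems \ref{thm:hard} and \ref{thm:alg}(a) place the best efficient fraction of $V_0$ between $0.4(1-2\beta)^2Nq_B$ and $4Nq_B$. Part (c) covers soft density targets, which control only the average number of edges. There, it is asymptotically optimal in the worst case to centralize with probability $\omega$ and otherwise play a random default.

\section{Convergence of Joint Gradient Ascent on the DAG Learner and the Actors}
\label{sec:joint}

The decoding rule \eqref{eq:decode} was designed. We now show that training can produce such a rule unaided. Let $m=2$, and add an idle agent $0$ with one action and no observation. The only possible edges are $(0,i)$, so parent actions carry no information at all.

Let $\sigma$ be the logistic function. At state $s$, the edges $(0,i)$ are present independently with probabilities $z_{i,s}=\sigma(\xi_{i,s})$. Actor $i$ is logistic in its zero-padded input. On observing $o$, it plays action $1$ with probability $x_{i,o}=\sigma(b_{i,o})$ without the edge, and $y_{i,o}=\sigma(b_{i,o}+w_{i,o})$ with it. The parameter $\theta=(\xi,b,w)$ thus induces a joint policy $\pi_\theta$ in which, given $s$, the agents independently play $1$ with probabilities
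\[
p_{i,s}=(1-z_{i,s})\,x_{i,o^i}+z_{i,s}\,y_{i,o^i}.
\]
With $\phi(u)=\ln(u(1-u))$ and $\tau\in(0,1]$, define the log-barrier objective
\[
L(\theta)=V_{\pi_\theta}(\mu)+\tau\sum_{i,o}\big(\phi(x_{i,o})+\phi(y_{i,o})\big)+\tau^3\sum_{i,s}\phi(z_{i,s}).
\]

\begin{assumption}\label{ass:support}
$\mu(s)>0$ for every $s\in\cS$.
\end{assumption}

\begin{theorem}[Asymptotic convergence to a fully informed Nash policy, proof in Appendix \ref{app:joint}]\label{thm:joint}
Let $m=2$ and let Assumption \ref{ass:support} hold. There are $C,\eta_0>0$, depending only on the game, such that the following holds for all $\tau\in(0,1]$ and $\eta\in(0,\eta_0)$. For Lebesgue-almost every $\theta_0$, the iteration $\theta_{t+1}=\theta_t+\eta\nabla L(\theta_t)$ converges, and its limit induces a fully informed $C\tau$-Nash policy.
\end{theorem}

The proof shows that if an actor ignores its edge while its action matters at some state, then the point cannot be second-order stationary. Once the actor responds to the edge, the DAG learner sorts the states by the action they call for.

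For example, take the game in the proof of Theorem \ref{thm:value}(b), but reward the \emph{fraction} of agents that play their target action. The same counting argument bounds every fixed DAG by $1/2+\delta$. This reward is additive, so the limit in Theorem \ref{thm:joint} has value at least $1-NC\tau$.

\section{Conclusion}
\label{sec:conclusion}

For large teams in jointly observable games, context-aware BN policies have a threshold at $(1-1/m)N$ edges. Above it they can reproduce centralized control. Good performance at low density is therefore not, by itself, evidence that a policy is close to decentralized or that its edges reflect action dependencies. Below it, no efficient annealing method keeps a constant value in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These results do not rule out gains from annealing on particular benchmarks. Assumption \ref{ass:size} excludes small teams with many actions, and the second-order threshold is proved only for two actions. Theorem \ref{thm:joint} gives neither a rate nor global optimality in general games.

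\appendix

\section{Proof of Theorem \ref{thm:value} and Corollary \ref{cor:npg}}
\label{app:value}

\begin{lemma}\label{lem:labels}
Let $k_0=1$ if $m=2$. Otherwise let $k_0=2m\ln m$ and suppose $N\ge4m\ln(4N)$. There are labels $c$ such that for every $U\subsetneq\cN$ with $|U|\ge k_0$, some $i\notin U$ has $\{c(j,i):j\in U\}=\Z_m\setminus\{0\}$.
\end{lemma}

\begin{proof}
For $m=2$ take $c\equiv1$. Otherwise draw the labels independently and uniformly. Fix $U$ of size $k\ge k_0$. An agent $i\notin U$ misses some label with probability at most
\[
(m-1)\Big(1-\frac1{m-1}\Big)^k\le me^{-k/m}\le e^{-k/(2m)}.
\]
These events are independent over $i$. Let $l=\min(k,N-k)\ge1$. The set $U$ fails with probability at most $e^{-k(N-k)/(2m)}\le e^{-lN/(4m)}$, and at most $2N^l$ sets have a given $l$. The total failure probability is at most
\[
2\sum_{l\ge1}\big(Ne^{-N/(4m)}\big)^l\le2\sum_{l\ge1}4^{-l}<1.\qedhere
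\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
Start with no edges and $U=\{i:a^i=f_i(o^i)\}$, so that $|U|\ge N-B\ge k_0$. While $U\ne\cN$, take $i\notin U$ from Lemma \ref{lem:labels}. Since $a^i-f_i(o^i)\ne0$, some $j\in U$ has $c(j,i)=a^i-f_i(o^i)$. Add the edge $(j,i)$ and put $i$ into $U$. Every edge points to an agent that joined $U$ later than its source, so the graph is acyclic. Each agent outside the initial $U$ has exactly one parent, and \eqref{eq:decode} produces $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Before play, draw $f_i(o)\sim\pi^i(\cdot|o,\emptyset)$ for all $i$ and $o$, independently of each other and of $(s,\cG)$. Let each agent without parents play $f_i(o^i)$, and let the others act as before. This does not change the law of $(s,\cG,a)$. If $|\cE|\le B$, at most $B$ agents have parents, so $\dist(a,f(s))\le B$ and $r(s,a)\le R_B(s,f(s))$. Taking expectations and using the independence of $f$ and $s$ gives \eqref{eq:envelope}. Nothing was assumed about agents with parents.

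For the converse, at each $s$ use Lemma \ref{lem:steer} to steer to a maximizer in the definition of $R_B(s,f(s))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
(a) Let $a^*:\cS\to\Z_m^N$ be a deterministic optimal policy, with visitation measure $d^*$. Call $s$ \emph{good} if $\dist(a^*(s),f(s))\le B$. Since $f(s)$ is uniform on $\Z_m^N$, each state is good with probability $q_B$. Let the DAG learner steer to $a^*(s)$ at good states and output the empty DAG elsewhere. Call the resulting joint policy $\pi$.

The advantage $Q_\pi(s,a^*(s))-V_\pi(s)$ is zero at good states and at most $1/(1-\gamma)$ elsewhere. By \eqref{eq:pdl},
\[
V^*-V_\pi(\mu)\le\frac1{1-\gamma}\sum_sd^*(s)\,\mathbf 1\{s\text{ is not good}\}.
\]
The measure $d^*$ has total mass $1/(1-\gamma)$ and does not depend on $f$. Taking expectations gives the first bound. If $\gamma=0$, then $r\ge0$ gives $\E_fV_\pi(\mu)\ge\sum_s\mu(s)\,q_B\,r(s,a^*(s))=q_BV^*$.

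(b) Let $\cO^i=\{1,\dots,n\}$, and let $\mu$ be uniform on all $n^N$ joint observations. Draw targets $a^*(s)\in\Z_m^N$ independently and uniformly, and set $r(s,a)=\mathbf 1\{a=a^*(s)\}$. Then $V^*=1$.

For fixed $f$ and $B\le N$, the quantity $\E_\mu R_B(s,f(s))$ is an average of $n^N$ independent Bernoulli variables of mean $q_B$. A fixed DAG with deterministic actors defines a map from states to joint actions, so its value is such an average with mean $m^{-N}$. By Hoeffding's inequality, each of these averages exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2n^N}$.

There are $(N+1)m^{nN}$ averages of the first kind and at most $2^{N^2}m^{nNm^{N-1}}$ of the second. The total is $e^{O(n)}$ and $N\ge2$, so for large $n$ some choice of targets satisfies all the bounds. Lemma \ref{lem:envelope} then bounds $V_B$ for $B\le N$, and the bound is trivial for $B>N$. Finally, in a one-step game, a BN policy whose DAG is independent of the state is a mixture of fixed DAGs with deterministic actors.
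\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:npg}]
For fixed $f$, the DAG learner faces an MDP on $\cS$ whose actions are the one-parent DAGs with at most $B$ edges. There are at most $N^N$ of these. Update \eqref{eq:npg} is softmax natural policy gradient in this MDP. Agarwal et al.\ \cite{agarwal2021} prove that, with rewards in $[0,1]$, $A$ actions and uniform initialization, its $T$-th iterate is within $\frac{\ln A}{\eta T}+\frac1{(1-\gamma)^2T}$ of optimal for every initial distribution. Average over $f$ and apply Theorem \ref{thm:value}(a).
\end{proof}

\section{Proof of Theorems \ref{thm:hard} and \ref{thm:alg} and Corollary \ref{cor:threshold}}
\label{app:anneal}

\begin{theorem}[Chan \cite{chan2016}]\label{thm:chan}
Fix $N\ge3$ and $\delta'>0$. Let $H$ be a proper subgroup of $\Z_m^N$ such that any two coordinates of a uniform element of $H$ are uniform on $\Z_m^2$. An instance is an explicit distribution over pairs $(s,h)\in(\prod_i\cO^i)\times\Z_m^N$, and its value is $\max_f\Pr[f(s)-h\in H]$. It is NP-hard to distinguish value at least $1-\delta'$ from value at most $|H|/m^N+\delta'$.
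\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
If $K\ge m^N$, then $Kq_B\ge1$ and the game with $r\equiv1$ suffices. Otherwise let $d=\lceil\log_2N\rceil$, choose distinct $v_1,\dots,v_N\in\{0,1\}^d$, and set
\[
H=\big\{(\alpha_0+\ip{\alpha}{v_i})_{i\in\cN}:\ \alpha_0\in\Z_m,\ \alpha\in\Z_m^d\big\}.
\]
This is a subgroup with $|H|\le K<m^N$. If $v_i$ and $v_j$ differ in coordinate $k$, then varying $\alpha_0$ and $\alpha_k$ makes coordinates $i$ and $j$ take every pair of values. The projection onto these coordinates is thus a surjective homomorphism, so they are jointly uniform.

Apply Theorem \ref{thm:chan} with $\delta'=\delta/m^N$. Given an instance, let $\mu$ be the marginal of $s$, let $\cS$ be its support, and put $r(s,a)=\Pr[a-h\in H\mid s]$. Then $V_0$ is the value of the instance, which settles the satisfiable case.

In the unsatisfiable case, fix a default $f$. For each $z\in\Z_m^N$, the maps $f_i+z_i$ also form a default, so $\E_\mu r(s,f(s)+z)\le K/m^N+\delta'$. Since $r\ge0$,
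\[
\E_\mu R_B(s,f(s))\le\sum_{z:\,\dist(z,0)\le B}\E_\mu r(s,f(s)+z)\le q_Bm^N\Big(\frac K{m^N}+\delta'\Big)\le Kq_B+\delta.
\]
Lemma \ref{lem:envelope} completes the proof.
\end{proof}

For Theorem \ref{thm:alg}, write the two actions as $\pm1$. Then $\dist(x,a)\le B$ if and only if $\ip xa\ge N-2B$.

In the next two lemmas, $\lambda$ is any distribution on $\{\pm1\}^N$, and $\Sigma=\E_{a\sim\lambda}[aa^\top]$. The random vector $x^\epsilon\in\{\pm1\}^N$ is generated in two steps. First draw a centered Gaussian vector $g$ with covariance $\Sigma$. Then draw independent signs with means $\tanh(\epsilon g_i)$. In particular, $x^0$ is uniform.

\begin{lemma}\label{lem:density}
For $\epsilon=N^{-1/2}$ and every $x\in\{\pm1\}^N$,
\[
\Pr[x^\epsilon=x]\ge\frac{\sqrt e}{4}\,2^{-N}\,\E_{a\sim\lambda}\frac{\ip xa^2}N .
\]
\end{lemma}

\begin{proof}
The vector $v=\epsilon g$ has covariance $\Lambda=\Sigma/N$, which has trace $1$. Using $\cosh t\le e^{t^2/2}$ and then evaluating a Gaussian integral,
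\[
2^N\Pr[x^\epsilon=x]=\E\frac{e^{\ip xv}}{\prod_i\cosh v_i}\ge\E\,e^{\ip xv-\|v\|^2/2}
=\frac{\exp\big(\frac12x^\top\Lambda(I+\Lambda)^{-1}x\big)}{\sqrt{\det(I+\Lambda)}}.
\]
Since $\Lambda\succeq0$ has trace $1$, we have $\det(I+\Lambda)\le e$ and $\Lambda(I+\Lambda)^{-1}\succeq\Lambda/2$. Now apply $e^t\ge et$ with $t=x^\top\Lambda x/4$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Fix $\zeta\in(0,1)$ and let $T=\sqrt{2N\ln N}$. Suppose $\mathcal C\subseteq\{\pm1\}^N$ has $\lambda(\mathcal C)\ge1/\ln N$, and let $M(x)=\max_{a\in\mathcal C}\ip xa$. For at least one $\epsilon\in\{0,1/\ln N\}$,
\[
\Pr\big[M(x^\epsilon)\ge(1-\zeta)T\big]\ge\tfrac12-o(1),
\]
where $o(1)\to0$ as $N\to\infty$, uniformly in $\lambda$ and $\mathcal C$.
\end{lemma}

\begin{proof}
Let $\rho=\zeta^2/4$. Take a maximal set $A\subseteq\mathcal C$ whose distinct elements satisfy $\ip a{a'}\le\rho N$.

\emph{Case 1: $|A|\ge N^{1-\rho}$.} Take $\epsilon=0$ and write $x=x^0$. Keep $k=\lceil N^{1-\rho}\rceil$ elements of $A$, and let $X$ count those with $\ip xa\ge T$. By the moderate deviation estimate for a fair binomial, each of these events has probability $N^{-1-o(1)}$. By Hoeffding's inequality, each has probability at most $1/N$. For distinct $a,a'$ we have $\|a+a'\|^2\le2N(1+\rho)$, so both events occur with probability at most
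\[
\Pr[\ip x{a+a'}\ge2T]\le e^{-T^2/(N(1+\rho))}\le N^{-2+2\rho}.
\]
Thus $\E X=N^{-\rho-o(1)}$ and $\E X^2\le k/N+k^2N^{-2+2\rho}\le6$. For large $N$,
\[
\Pr[M\ge T]\ge\frac{(\E X)^2}{\E X^2}\ge N^{-3\rho}.
\]
Flipping one coordinate changes $M$ by at most $2$. McDiarmid's inequality therefore bounds each tail of $M-\E M$ at distance $t$ by $e^{-t^2/(2N)}$. The upper tail bound forces $\E M\ge(1-\sqrt{3\rho})T$. Since $\zeta=2\sqrt\rho$, the lower tail bound then gives
\[
\Pr[M<(1-\zeta)T]\le N^{-(2-\sqrt3)^2\rho}=o(1).
\]

\emph{Case 2: $|A|<N^{1-\rho}$.} Take $\epsilon=1/\ln N$. By maximality, the sets $\{a':\ip a{a'}>\rho N\}$ with $a\in A$ cover $\mathcal C$. So for some $a\in A$, this set has $\lambda$-mass $p\ge N^{\rho-1}/\ln N$. Let $u\in[-1,1]^N$ be the mean of $\lambda$ conditioned on this set. Then $\ip au\ge\rho N$, and $\Sigma\succeq p\,uu^\top$ by Jensen's inequality. We may therefore write
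\[
g=Z\sqrt p\,u+g',
\]
where $Z$ is a standard normal variable independent of the Gaussian vector $g'$.

Let $F=\sum_ia_i\tanh(\epsilon g_i)$. Since $|a_iu_i|\le1$ and $\tanh^2t\le t^2$,
\[
\frac{\partial F}{\partial Z}=\epsilon\sqrt p\sum_ia_iu_i\big(1-\tanh^2(\epsilon g_i)\big)\ge\epsilon\sqrt p\,\big(\rho N-\epsilon^2\|g\|^2\big).
\]
Given $g'$, the set $J=\{Z:\epsilon^2\|g\|^2\le\rho N/2\}$ is an interval, possibly empty. On $J$ the derivative is at least $\frac\rho2N^{(1+\rho)/2}(\ln N)^{-3/2}$. Hence $\{Z\in J:|F|\le2T\}$ has length $O(N^{-\rho/2}\ln^2N)$, and so has probability $o(1)$. Since $\E\|g\|^2=N$, Markov's inequality gives $\Pr[Z\notin J]\le2\epsilon^2/\rho=o(1)$.

It follows that $\Pr[|F|\le2T]=o(1)$. The law of $F$ is symmetric, so $\Pr[F>2T]\ge\frac12-o(1)$. Given $g$, the variable $\ip{x^\epsilon}a$ is a sum of independent signs with mean $F$. By Hoeffding's inequality it falls below $F-T$ with probability at most $1/N$. Thus $M(x^\epsilon)\ge T$ with probability at least $\frac12-o(1)$.
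\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We may assume $B\le N-1$. Consider the following semidefinite program. Its variables are a positive semidefinite matrix $\Gamma$ with unit diagonal, indexed by the pairs $(i,o)$ with $o\in\cO^i$, and a distribution $\lambda_s$ on $\{\pm1\}^N$ for each state $s$. For each $s=(o^1,\dots,o^N)$, the submatrix of $\Gamma$ on the indices $(i,o^i)$ must equal $\E_{\lambda_s}[aa^\top]$. The objective to maximize is
\[
W=\E_{s\sim\mu}\,\E_{a\sim\lambda_s}\,r(s,a).
\]
Every default gives a feasible point with the same value, so the optimum is at least $V_0$. The identity matrix with uniform $\lambda_s$ is strictly feasible, and $V_0\ge2^{-N}V^*$. So for any fixed $\delta'>0$ we can efficiently find a feasible point with $W\ge(1-\delta')V_0$.

Draw a centered Gaussian vector $g$ with covariance $\Gamma$, and then independent signs $f_i(o)$ with means $\tanh(\epsilon g_{i,o})$. For each $s$, the vector $f(s)$ has the law of $x^\epsilon$ for $\lambda=\lambda_s$. Output the policy of Lemma \ref{lem:envelope}, whose value is $\E_\mu R_B(s,f(s))$.

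(a) Take $\epsilon=N^{-1/2}$. Apply Lemma \ref{lem:density}, and for each $a$ keep only the $x$ with $\dist(x,a)\le B$. These satisfy $R_B(s,x)\ge r(s,a)$ and $\ip xa\ge N-2B>0$. Therefore
\[
\E\,R_B(s,f(s))\ge\frac{\sqrt e}4\,\E_{a\sim\lambda_s}\Big[2^{-N}\sum_x\frac{\ip xa^2}NR_B(s,x)\Big]
\ge\frac{\sqrt e}4\,q_B\,\frac{(N-2B)^2}N\,\E_{a\sim\lambda_s}r(s,a).
\]
Average over $s$ and take $\delta'=0.02$, noting that $0.98\sqrt e/4>0.4$.

(b) Choose $\epsilon\in\{0,1/\ln N\}$ by a fair coin. Fix $s$ and a level $t\in[0,1]$, and let $\mathcal C_t=\{a:r(s,a)>t\}$. The hypothesis on $B$ says that $N-2B\le(1-\zeta)\sqrt{2N\ln N}$. If $\lambda_s(\mathcal C_t)\ge1/\ln N$, Lemma \ref{lem:dichotomy} therefore gives $\Pr[R_B(s,f(s))>t]\ge\frac14-o(1)$. Otherwise $\lambda_s(\mathcal C_t)=o(1)$. In both cases, uniformly in $s$ and $t$,
\[
\Pr[R_B(s,f(s))>t]\ge\tfrac14\lambda_s(\mathcal C_t)-o(1).
\]
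Integrating over $t$ and averaging over $s$ gives expected value at least $W/4-o(1)$. Take $\delta'=\delta$ and $N$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
(a) The construction in the proof of Theorem \ref{thm:value}(a) is efficient, and $q_B\ge1-\delta$ by \eqref{eq:tails}.

(b) By \eqref{eq:tails}, $Kq_B\le\delta$. Suppose such an algorithm exists. Run it on the game from Theorem \ref{thm:hard}, check the budget of its output, and compute the value of that output. For an unsatisfiable formula the value is at most $2\delta$. For a satisfiable formula it exceeds $2\delta$ with probability at least $\delta$. Repeating a constant number of times puts 3-SAT in BPP.

(c) Let $B_\pm=\lfloor B^\star\pm N^{2/3}\rfloor$. For large $N$, Assumption \ref{ass:size} holds for $B_+$. By \eqref{eq:tails}, $q_{B_+}=1-o(1)$ and $Kq_{B_-}=o(1)$.

For the algorithm, use the DAG from the proof of Theorem \ref{thm:value}(a), with budget $B_+$, with probability $\omega B^\star/B_+$. Otherwise use the empty DAG. This meets the constraint and has expected value at least $(\omega-o(1))V^*$, where $V^*\ge V_0$.

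For the converse, apply Theorem \ref{thm:hard} with error $1/N$. In the unsatisfiable case, its proof bounds the right side of \eqref{eq:envelope} at $B_-$ by $Kq_{B_-}+1/N$. So every policy that meets the constraint has value at most
\[
Kq_{B_-}+\frac1N+\Pr[|\cE|>B_-]\le o(1)+\frac{\omega B^\star}{B_-}=\omega+o(1).
\]
Conclude as in (b).
\end{proof}

\section{Proof of Theorem \ref{thm:joint}}
\label{app:joint}

Write $V(p)$ for the value as a function of $p\in[0,1]^{\cN\times\cS}$. It is a rational function with no pole on this cube, so it is analytic and its first and second derivatives are bounded there. Throughout this appendix, constants in $O(\cdot)$ depend only on the game.

\begin{lemma}\label{lem:sosp}
There is $\eta_0>0$ such that, for $\tau\in(0,1]$, $\eta\in(0,\eta_0)$ and almost every $\theta_0$, the iterates converge to a point where $\nabla L=0$ and $\nabla^2L\preceq0$. Both conditions also hold in the coordinates $(z,x,y)$.
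\end{lemma}

\begin{proof}
The function $L$ is analytic, and its Hessian is bounded uniformly in $\theta$ and $\tau\le1$. Let $1/\eta_0$ be such a bound. Each step increases $L$ by at least $\frac12\|\nabla L(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|$. Since $\phi(\sigma(v))\le-|v|$, the superlevel sets of $L$ are bounded, and hence so are the iterates.

Bounded iterates that satisfy this ascent condition for an analytic function converge to a single point \cite{absil2005}. That point is critical because the steps tend to zero. For step sizes below the inverse of the Hessian bound, the initial points that converge to a critical point with a positive Hessian eigenvalue form a null set \cite{lee2019}. Finally, $\theta\mapsto(z,x,y)$ is a diffeomorphism onto an open cube. It therefore preserves criticality, and also the signature of the Hessian at critical points.
\end{proof}

\begin{lemma}\label{lem:gap}
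At a point as in Lemma \ref{lem:sosp}, fix $i$ and $o\in\cO^i$. Let $D_s=\partial V/\partial p_{i,s}$, with positive and negative parts $D_s^+$ and $D_s^-$. Then
\[
\sum_{s:\,o^i=o}\big(D_s^+(1-p_{i,s})+D_s^-\,p_{i,s}\big)=O(\tau).
\]
\end{lemma}

\begin{proof}
Drop the indices $i$ and $o$, let all sums run over the states with $o^i=o$, and put $\Delta=y-x$. Exchanging $x$ with $y$ and each $z_s$ with $1-z_s$ preserves $L$ and $p$. So we may assume $\Delta\ge0$. The first-order conditions are
\begin{equation}\label{eq:foc}
D_s\Delta=-\tau^3\phi'(z_s),\qquad\sum_sz_sD_s=-\tau\phi'(y),\qquad\sum_s(1-z_s)D_s=-\tau\phi'(x),
\end{equation}
where $\phi'(u)=\frac1u-\frac1{1-u}$. The smaller of $\frac1u$ and $\frac1{1-u}$ is at most $2$, so
\[
|\phi''(u)|=\frac1{u^2}+\frac1{(1-u)^2}\le(|\phi'(u)|+2)^2+4\le2\phi'(u)^2+12.
\]
Differentiate $L$ twice, using $p_s=x+z_s\Delta$. Bound the barrier terms by this inequality and \eqref{eq:foc}. For a constant $C_1\ge1$ that depends only on the game, this gives
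\[
|L_{z_sz_s}|\le C_1(\Delta^2+\tau^3)+\frac{2D_s^2\Delta^2}{\tau^3},\qquad
|L_{yy}|\le\frac{C_1}\tau,\qquad
|L_{z_sy}-D_s|\le C_1\Delta.
\]
The Hessian is negative semidefinite, so $L_{z_sy}^2\le|L_{z_sz_s}|\,|L_{yy}|$. Hence
\begin{equation}\label{eq:soc}
D_s^2\le2L_{z_sy}^2+2C_1^2\Delta^2\le\frac{4C_1\Delta^2}{\tau^4}\,D_s^2+O\Big(\frac{\Delta^2}\tau+\tau^2\Big).
\end{equation}

\emph{Case 1: $\Delta\le\tau^2/\sqrt{8C_1}$.} The coefficient of $D_s^2$ on the right of \eqref{eq:soc} is at most $1/2$. So $|D_s|=O(\tau)$ for every $s$, and the claim follows.

\emph{Case 2: $\Delta>\tau^2/\sqrt{8C_1}$.} We use $u\phi'(u)\le1$ and $-(1-u)\phi'(u)\le1$. The first condition in \eqref{eq:foc} gives
\[
D_s^+(1-z_s)\le\tau^3/\Delta=O(\tau),\qquad D_s^-z_s\le\tau^3/\Delta=O(\tau).
\]
Consequently
\[
\sum_sz_sD_s=\sum_sD_s^++O(\tau),\qquad\sum_s(1-z_s)D_s=-\sum_sD_s^-+O(\tau).
\]
Multiply the second condition in \eqref{eq:foc} by $1-y$ and the third by $-x$. This yields
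\[
(1-y)\sum_sD_s^+=O(\tau),\qquad x\sum_sD_s^-=O(\tau).
\]
The claim follows from $1-p_s=(1-y)+(1-z_s)\Delta$ and $p_s=x+z_s\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Let $\pi$ be the joint policy at the limit given by Lemma \ref{lem:sosp}, and fix an agent $i$. Let $\bar Q(s,a^i)$ be $Q_\pi(s,a)$ averaged over the other agents' actions. By \eqref{eq:pdl},
\[
D_s=d^\pi_\mu(s)\big(\bar Q(s,1)-\bar Q(s,0)\big).
\]
Suppose agent $i$ switches to playing $1$ with an arbitrary probability $\bar p_s$ at each state $s$, and call the new joint policy $\bar\pi$. We have $d^\pi_\mu(s)\ge\mu(s)>0$ and $d^{\bar\pi}_\mu(s)\le1/(1-\gamma)$. Using \eqref{eq:pdl} again,
\[
V_{\bar\pi}(\mu)-V_\pi(\mu)=\sum_s\frac{d^{\bar\pi}_\mu(s)}{d^\pi_\mu(s)}\,(\bar p_s-p_{i,s})D_s
\le\frac{\sum_s\big(D_s^+(1-p_{i,s})+D_s^-\,p_{i,s}\big)}{(1-\gamma)\min_s\mu(s)}.
\]
Summing Lemma \ref{lem:gap} over $o\in\cO^i$ shows that the right side is $O(\tau)$.
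\end{proof}

\end{document}
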